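# The Price of the Blanket Basket: Sharp Sample Exponents for Screening-based Explainers of Deep Graph Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Explainers such as HENCE-X perturb every input feature of a deep graph network (DGN) with one tunable probability, and discard the features that test as independent of the prediction. Their guarantee assumes a perfect map and error-free tests. In this paper, we determine the worst-case sample cost of this screening step. We consider deterministic predictions that have at most $k$ relevant features and admit a perfect map for all but finitely many perturbation probabilities. The explainer may pool $r$ probabilities, each shared by all features. It may run arbitrary independence tests, of total level $0.05$ per feature, conditioned on up to $k/(\ln k)^{3/2}$ features. We prove that keeping all relevant features takes
$$\exp\Big(\frac{2k\sqrt{\ln k}}{r}+O(k)\Big)$$
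samples. Thus one probability, however well tuned, has superexponential cost, and $\Theta(\sqrt{\log k})$ probabilities are necessary and sufficient for cost $2^{O(k)}$. The lower bound holds for polynomial-size DGNs, and marginal tests attain it. For marginal tests and $r\ge k$, the cost is $(c_{\mathbb Z}^{-2}+o(1))^k$, where $c_{\mathbb Z}\approx0.42$ is the integer Chebyshev constant of $[0,1]$.

## 1 INTRODUCTION

A prediction of a DGN can be explained by its Markov blanket, a set of input features that carries all the information on which the prediction depends. Lv, Zhang and Chen [11] propose HENCE-X to find such a set from black-box queries. The explainer perturbs features at random and collects those that are marginally dependent on the prediction in a *blanket basket*. It then searches the basket along the input graph. They prove that the output is a Markov blanket if the sampled distribution has a perfect map and the necessary vertices are connected.

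That proof treats each independence test as exact. The implementation draws about 10 to 30 samples per variable and selects the perturbation probability, which we call the *rate*, by grid search. The rate matters. For example, suppose a classifier of scholars reverses its decision each time one of three keywords is deleted. At rate $0.5$, no keyword is correlated with the decision. At rate $0.49$ a perfect map exists, but the correlation is about $0.0004$, and detecting it takes millions of samples. At rate $0.25$, detection is easy. A keyword that misses the basket is never recovered, so we ask: *how cheap can screening be made by better rates and better tests?*

Three difficulties stand in the way of a sharp answer. First, the model is deterministic, so its dependencies are integer polynomials in the rate and cannot simply be scaled down. Second, a hard model must defeat every rate, while having all the conditional dependencies that a perfect map demands at almost every rate. Third, the usual estimate for small values of polynomials, with a union bound over $k$ features, gives only $\exp(O(k\log k))$ samples for one rate. This turns out to be the wrong order.

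We construct a DGN in which, for every choice of $r$ rates, some relevant feature is almost invisible at all of them. We then prove that random rates match this construction, including the leading constant in the exponent. The bounds are asymptotic, and they concern explainers that screen features by independence tests. Section 4.3 discusses their scope.

## 2 BACKGROUND AND DEFINITIONS

Logarithms are natural. Constants in $O(\cdot)$ are absolute unless stated otherwise.

### 2.1 Model Behavior at a Given Rate

Let $\mathcal F$ be the set of feature variables, where $F=1$ means that the feature is perturbed. At rate $p\in(0,1)$, these variables are independent Bernoulli$(p)$. The prediction variable is $\Phi=f(\mathcal F)\in\{min,max,othw.\}$. It is obtained by thresholding the DGN's score as in [11], and we regard the thresholds as fixed.

A feature is *relevant* if flipping it changes $f$ on some input. Every input has positive probability, so every Markov blanket of $\Phi$ contains all relevant features. Marginal dependence is described by the *gap polynomials*
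$$\Delta_{F,c}(p)=\Pr\nolimits_p(\Phi=c\mid F=1)-\Pr\nolimits_p(\Phi=c\mid F=0).$$
When $f$ takes two values, we name them $0,1$ and write $\Delta_F=\Delta_{F,1}$.

**Definition 2.1 (Admissible model).** *A model is $k$-admissible if it has at most $k$ relevant features and the law of $(\mathcal F,\Phi)$ has a perfect map for all but finitely many rates.*

### 2.2 The Screening Problem

**Definition 2.2 (Screener).** *An $(r,s)$-screener chooses rates $p_1,\dots,p_r$, possibly at random. It then draws a prescribed number of independent samples at each rate.*

*For each feature $F$ and each set $S$ of at most $s$ other features, it has a test that reads only the rates and the columns $F,S,\Phi$. Given the rates, this test rejects with probability at most $\alpha_{F,S}$ whenever $F\perp\!\!\!\perp\Phi\mid S$ at all $r$ rates. The levels satisfy $\sum_S\alpha_{F,S}\le1/20$. A feature is kept if one of its tests rejects.*

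The blanket basket corresponds to $r=1$ and $s=0$.

**Definition 2.3 (Screening cost).** *$N(k,r,s)$ is the least total sample size with which some $(r,s)$-screener keeps all relevant features of every $k$-admissible model with probability at least $2/3$.*

Our main result follows from Theorems 3.4 and 4.4 below.

**Theorem 2.4.** *For large $k$, uniformly over $r\ge1$ and $0\le s\le k/(\ln k)^{3/2}$,*
$$\ln N(k,r,s)=\frac{2k\sqrt{\ln k}}{r}+O(k).$$
*In this range, $N(k,r,s)=2^{O(k)}$ if and only if $r=\Omega(\sqrt{\log k})$.*

## 3 THE PROPOSED CONSTRUCTION

The construction has three components: polynomials that are small near given rates, a model whose gaps contain these polynomials as factors, and a DGN that computes the model. All proofs are in the Supplementary Materials.

### 3.1 Polynomial Generation

For even $n$, call a polynomial *realizable of length $n$* if it is nonzero and has the form
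$$P(p)=\sum_{j=2}^n b_j\,p^j(1-p)^{n-j},\qquad b_j\in\mathbb Z,\quad |b_j|\le\binom nj .$$
Such a polynomial equals $\mathbb E_p\chi$ for a function $\chi:\{0,1\}^n\to\{-1,0,1\}$. Indeed, put $\chi(0)=0$, give half of the weight-one strings the value $1$ and the other half $-1$, and make the values at each weight $j\ge2$ sum to $b_j$. We always choose $\chi$ in this way.

**Lemma 3.1.** *Let $n$ be even and sufficiently large, and let $r\ge1$ and $2\le q\le e^n$ be integers. For any $r$ intervals of length $1/q$ in $[0,1]$, there is a realizable $P$ of length $n$ such that, on all of them,*
$$\ln|P(p)|\le-n\sqrt{(\ln q)/r}+O(n).$$

### 3.2 Building the Model

Let $P_1,\dots,P_m$ be realizable of length $n$, with functions $\chi_1,\dots,\chi_m$, where $m\ge2$ is a power of two. Fix integers $t>s\ge0$.

**Step 1. Introducing the features.** The model has:

- $m$ *probes* $y_1,\dots,y_m$;
- $2\log_2m$ *address* features, which name a pair $(i_0,i_1)\in[m]^2$;
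- $s+3$ *switches*, each consisting of four features;
- $t$ *blocks* $X_1,\dots,X_t$, each consisting of $n$ features;
- padding features that bring the total to $k$.

Put $\psi_i=\prod_{l=1}^t\chi_i(X_l)$. Let $\kappa\in\{0,1\}$ be the sum modulo two of the first two features of every switch.

**Step 2. Defining the prediction.** Set
$$f=\begin{cases}
\kappa\oplus(\text{parity of all features}),&\text{(A) if every switch has weight }1;\\
\mathbf 1[\psi_i=2y_i-1]\ \text{ with } i=i_\kappa,&\text{(B) if every switch has weight }3;\\
\text{parity of the non-probe features},&\text{(C) otherwise.}
\end{cases}$$
Branch (B) makes the gap of $y_i$ a multiple of $P_i^t$. The other branches supply dependencies needed for a perfect map. They contribute nothing to the gap of a probe unless every switch is touched by the conditioning set.

**Lemma 3.2.** *For every rate $p$, every probe $y_i$ and every set $S$ of at most $s$ other features, the conditional mutual information satisfies*
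$$I_p(y_i;f\mid S)\le8\,|P_i(p)|^{2(t-s)}.$$

**Lemma 3.3.** *All $k$ features are relevant. For all but finitely many rates, the network whose edges go from each feature to $f$ is a perfect map.*

**Step 3. Realizing the prediction by a DGN.** Take a star on $k$ vertices of distinct types, centered at the target. Each vertex has one feature of value $1$, which perturbation sets to $0$. One type-aware aggregation layer copies these features to distinct coordinates of the target. A ReLU head evaluates a Boolean circuit for $f$ and outputs the score $0.9-0.8f$. For a homogeneous version, place all features on the target.

Then $\Phi$ is a relabeling of $f$. The sample-dependent thresholds of [11] give the same labels whenever both scores occur. Every vertex is the target or its neighbor, so the connectivity assumption of [11] holds. If $n=O(\log k)$, the functions $\chi_i$ can be tabulated, and the DGN has size polynomial in $k$.

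### 3.3 Theoretical Guarantee of the Construction

We divide $[0,1]$ into short intervals and assign one probe to each $r$-tuple of intervals. Every choice of rates then hides some probe.

**Theorem 3.4.** *There is a constant $C$ such that, for all large $k$, all $r\ge1$ and all $s\le k/(\ln k)^{3/2}$, some $k$-admissible DGN of size polynomial in $k$ has the following property. Every $(r,s)$-screener with at most*
$$\exp\big(2k\sqrt{\ln k}/r-Ck\big)$$
*samples discards a relevant feature with probability at least $9/10$. This holds even if the rates and tests are chosen with full knowledge of the DGN.*

The last sentence covers any grid search on pilot data that is followed by a fresh sample. The G-test used in [11] has level $0.05$ only asymptotically. For such a test, the proof shows that the hidden probe's probability of being kept exceeds that of an irrelevant feature by at most $1/20$.

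## 4 EVALUATION OF THE BOUND

### 4.1 A Matching Screener

We work with the odds $x=p/(1-p)$. Let $x_1,\dots,x_r$ be independent, with $x_j$ uniform in
$$J_j=\Big[1+\frac{j-1}{r},\ 1+\frac{j-1}{r}+\frac1{2r}\Big].$$
For a polynomial $Q(z)=a\prod_\alpha(z-\alpha)$, define its *height* and its *truncated potential* by
$$h(Q)=\ln|a|+\sum_\alpha\ln(1+|\alpha|),\qquad u_Q(x,\ell)=\sum_\alpha\min\Big\{\ell,\ \ln^+\frac1{|x-\alpha|}\Big\}.$$
Let $\mathcal Q$ be the set of nonconstant irreducible elements of $\mathbb Z[z]$ with positive leading coefficient, other than $z$.

We first show that few members of $\mathcal Q$ can have a large potential at the same points.

**Lemma 4.1.** *Fix any points $x_j\in J_j$, an integer $\Lambda\ge1$, and reals $\ell_j\ge0$ with $\sum_j\ell_j\le\Lambda$. Fewer than $\Lambda^2$ polynomials $Q\in\mathcal Q$ satisfy*
$$\sum_ju_Q(x_j,\ell_j)\ge(\sqrt\Lambda+11r)\,h(Q).$$

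After the constant is increased, random points avoid all exceptions at all scales.

**Lemma 4.2.** *There is a constant $C_1$ such that, with probability at least $7/8$, every $Q\in\mathcal Q$ and every $\ell\in\mathbb Z_{\ge0}^r$ satisfy*
$$\sum_ju_Q(x_j,\ell_j)\le\Big(\sqrt{\textstyle\sum_j\ell_j}+C_1r\Big)h(Q).$$

For a list of $m$ polynomials, only scales with $\sum_j\ell_j$ up to about $\ln m$ matter. This gives the following estimate.

**Theorem 4.3.** *There is a constant $C_2$ with the following property. Let $1\le r\le\sqrt{\ln m}$, and let $B_1,\dots,B_m\in\mathbb Z[z]$ be nonzero with $|B_i(z)|\le(1+|z|)^n$ on $\mathbb C$. With probability at least $3/4$,*
$$\sum_{j=1}^r\ln|B_i(x_j)|\ge-n\big(\sqrt{\ln m}+C_2r\big)\quad\text{for all }i.$$

**Algorithm 1: Screening at random rates** (input: $k\ge3$ and $r$).

1. Replace $r$ by $\min\{r,\lfloor\sqrt{\ln k}\rfloor\}$. Draw $x_j\in J_j$ and put $p_j=x_j/(1+x_j)$.
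2. Put $\gamma=\frac12\,3^{-k}\exp(-k\sqrt{\ln k}/r-C_2k)$.
3. Draw $\lceil2\gamma^{-2}\ln(120k)\rceil$ samples at each rate.
4. Keep $F$ if, for some $j$ and some label $c$, the sample mean of $(F-p_j)\mathbf 1[\Phi=c]$ at rate $p_j$ exceeds $\gamma/2$ in absolute value.

**Theorem 4.4.** *Algorithm 1 is an $(r,0)$-screener that uses $\exp(2k\sqrt{\ln k}/r+O(k))$ samples. If a model has at most $k$ relevant features and has a perfect map at one or more rates, the algorithm keeps all relevant features with probability at least $2/3$.*

### 4.2 Screening with Many Rates

Let $c_n$ be the least supremum norm on $[0,1]$ of a nonzero integer polynomial of degree at most $n$. The *integer Chebyshev constant* is $c_{\mathbb Z}=\lim_n c_n^{1/n}=\inf_n c_n^{1/n}$. Pritsker [14] proved that $0.4213<c_{\mathbb Z}<0.4232$; see [13] for more recent bounds.

**Theorem 4.5.** *Uniformly over $r\ge k$, we have $N(k,r,0)=(c_{\mathbb Z}^{-2}+o(1))^k$, where $5.58<c_{\mathbb Z}^{-2}<5.64$. The lower bound holds for every $r$.*

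Consequently, improving the error in Theorem 2.4 to $o(k)$ for all $r$ would require the value of $c_{\mathbb Z}$.

### 4.3 Discussion

**Exceptional rates.** Suppose a perfect map is promised at a *specified* rational rate $a/b$. Each relevant feature then has a covariance of magnitude at least $b^{-k-1}$ with some label, and $O(b^{2k+2}\log k)$ samples suffice. Hence, for fixed $r$ and $b$ and large $k$, the models of Theorem 3.4 have no perfect map at $a/b$. The theorem applies at these exceptional rates as well as at all others.

**Other explainers.** The lower bound concerns screeners. A search over all models with at most $k$ relevant features that fit the data needs only $2^{O(k)}\log|\mathcal F|$ samples at rate $1/2$, by the usual union bound. The superexponential cost therefore comes from screening at few shared rates.

**Practical sizes.** The $O(k)$ term can dominate for moderate $k$. We make no claim about typical trained networks.

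## 5 RELATED WORK

**Markov blankets and explanation cost.** PGM-Explainer [17] introduced Markov blankets as explanations of DGNs, and HENCE-X [11] extended them to individual features. Finite-sample results for blanket discovery, such as [6], take a minimum dependence as a parameter. Uhler et al. [16] show that weak dependencies are common in Gaussian networks. Franquesa Monés et al. [5] bound the number of independence tests in causal discovery. Karakaya and Ercetin [10] bound the queries of masking explainers by an entropy argument. We determine how weak the dependence can be for a deterministic model after the rates have been optimized.

**Screening v.s. learning from biased examples.** Mossel, O'Donnell and Servedio [12] observed that almost every product distribution correlates a function with each relevant variable. Kalai and Teng [9] made this quantitative; see also [3]. Their estimate gives cost $2^{O(k)}$ when every feature has its own random rate.

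The closest work on shared rates is by Arpe and Mossel [1], who also treat correlations as polynomials in the rate. With $k$ evenly spaced rates, they learn every Boolean function of $k$ relevant variables, with sample size $2^{O(k\log k)}$ in terms of $k$. They find one variable at a time and need no perfect map. For the screening problem, we obtain matching exponents for every number of rates.

**Small integer polynomials.** Lemma 3.1 is a box-principle argument in the tradition of Hilbert [8] and Siegel's lemma. Passing to irreducible factors and comparing them by resultants goes back to Gelfond [7] and Sprindžuk [15]; see [2] for metric results at fixed degree. Smoothing roots over circles and applying Cauchy–Schwarz to logarithmic energy follows Favre and Rivera-Letelier [4]. We are not aware of an earlier form of Theorem 4.3.

## 6 CONCLUSION

For deterministic models with a perfect map at all but finitely many rates, screening at one rate costs $\exp((2+o(1))k\sqrt{\ln k})$ samples in the worst case. Better tests, optimal tuning and conditioning on up to $k/(\ln k)^{3/2}$ features leave this exponent unchanged. Pooling $r$ rates divides its leading term by $r$. With arbitrarily many rates, the optimal base for marginal screening is $c_{\mathbb Z}^{-2}$.

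## 7 SUPPLEMENTARY MATERIALS

### 7.1 Definitions and Basic Facts

**Perfect maps.** A directed acyclic graph is a perfect map of a distribution if its d-separations are exactly the conditional independencies of the distribution.

**Binomial coefficients.** With $H(v)=-v\ln v-(1-v)\ln(1-v)$, we have $\binom nj\ge e^{nH(j/n)}/(n+1)$ and $\int_0^1H=1/2$.

**Heights.** Let $\varphi(z)=\ln(1+|z|)$. Let $\mu$ be the rotation-invariant probability measure on $\mathbb C$ whose radius has density $(1+v)^{-2}$. The mean of $\ln|z-w|$ over $|w|=v$ is $\ln\max\{|z|,v\}$. Integrating gives
$$\int\ln|z-w|\,d\mu(w)=\varphi(z),\qquad\int\varphi\,d\mu=1,\qquad h(Q)=\int\ln|Q|\,d\mu.\tag{1}$$
Let $Q\in\mathcal Q$ have degree $d$ and leading coefficient $a$. Since $1+|\alpha|\ge2\sqrt{|\alpha|}$, we have $h(Q)\ge d\ln2+\frac12\ln|aQ(0)|$. Hence
$$d\ln2\le h(Q),\qquad d\le\tfrac32h(Q).\tag{2}$$

**Potentials.** Let $Z_Q(x,v)$ count the roots with $|x-\alpha|<e^{-v}$, with multiplicity. Then $u_Q(x,\ell)=\int_0^\ell Z_Q(x,v)\,dv$. So $u_Q$ is nondecreasing and concave in $\ell$, vanishes at $\ell=0$, and is at most $d\ell$. Each of its summands equals $\ln^+(1/\max\{|x-\alpha|,e^{-\ell}\})$. Therefore
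$$|x-x'|\le e^{-\ell}\quad\Longrightarrow\quad u_Q(x',\ell)\ge u_Q(x,\ell)-d\ln2.\tag{3}$$

**Energy.** Let $\omega(\alpha,\delta)$ be the uniform probability measure on the circle with center $\alpha$ and radius $\delta$. On linear combinations of $\mu$ and such measures, define
$$\langle\xi,\xi'\rangle=-\iint\ln|z-w|\,d\xi(z)\,d\xi'(w).$$
These integrals converge absolutely. The form is positive semidefinite on combinations of total mass zero, because
$$-\ln|z|=\int_0^\infty\frac{e^{-v|z|^2}-e^{-v}}{2v}\,dv$$
and Gaussian kernels are positive definite. The formula for circle means gives
$$\langle\omega(\alpha,\delta),\omega(\beta,\delta')\rangle\le\min\{-\ln|\alpha-\beta|,\ -\ln\delta\}.\tag{4}$$

### 7.2 Proofs

**Proof of Lemma 3.1.** Consider the polynomials $\sum_{j\ge2}b_jp^j(1-p)^{n-j}$ with integers $0\le b_j\le\binom nj$. They are distinct. Their number is at least
$$\exp\big(n^2/2-O(n\ln n)\big)\ge\exp\big((n-c\ln n)^2/2\big)$$
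for a suitable constant $c$.

Put $L=\ln q$ and $J=\lfloor(n-c\ln n)/\sqrt{rL}\rfloor-2$. We find a realizable $P$ with $|P|\le(n+1)3^nq^{-J}$ on the intervals. If $J\le0$, any realizable polynomial works, so assume $J\ge1$.

Expand each polynomial about the left endpoint of each interval. On the circle of radius one about that endpoint, $|p|+|1-p|\le3$. By Cauchy's estimate, all Taylor coefficients lie in $[-3^n,3^n]$ whenever $|b_j|\le\binom nj$.

For $0\le v<J$, cut the range of the $v$-th coefficient into $2q^{J-v}$ equal parts. Over all $r$ intervals, the number of cells is at most
$$q^{rJ(J+3)/2}<\exp\big(rL(J+2)^2/2\big)\le\exp\big((n-c\ln n)^2/2\big).$$
Two polynomials therefore share a cell, and their difference $P$ is realizable. Its $v$-th coefficient has magnitude at most $3^nq^{v-J}$ for $v<J$, and at most $3^n$ otherwise. This gives the claimed bound. Finally, $L\le n$ implies $JL\ge n\sqrt{L/r}-O(n)$. ∎

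**Proof of Lemma 3.2.** Let $D_if=f|_{y_i=1}-f|_{y_i=0}$. In branch (A), it equals $(-1)^{\kappa+\pi}$, where $\pi$ is the parity of the features other than $y_i$. In branch (B), it equals $\mathbf 1[i_\kappa=i]\psi_i$. In branch (C), it is zero.

Let $\sigma$ assign values to a set of features that excludes $y_i$ and is disjoint from some switch. The four weight-one patterns of that switch are equally likely and give the same $\pi$. Two of them give each value of $\kappa$. Hence branch (A) has conditional mean zero, and
$$\mathbb E_p[D_if\mid\sigma]=\Pr\nolimits_p\big(\text{(B) and }i_\kappa=i\mid\sigma\big)\prod_{l=1}^t\mathbb E_p[\chi_i(X_l)\mid\sigma].\tag{5}$$

Now let $\sigma$ be an assignment to $S$. At least three switches and $t-s$ blocks are untouched. So (5) has magnitude at most $|P_i(p)|^{t-s}$.

A given untouched switch has weight $0$ or $4$ with probability at least $1/8$. On that event, flipping a fixed feature of another untouched switch flips $f$. By the law of total variance, $\operatorname{Var}(f\mid\sigma)\ge p(1-p)/8$.

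Mutual information is at most the $\chi^2$-divergence from the product of the marginals. For two bits, this divergence is the squared correlation. Thus
$$I_p(y_i;f\mid S=\sigma)\le\frac{p(1-p)\,\mathbb E_p[D_if\mid\sigma]^2}{\operatorname{Var}(f\mid\sigma)}\le8|P_i(p)|^{2(t-s)}.$$
Averaging over $\sigma$ proves the lemma. ∎

**Proof of Lemma 3.3.** The conditional probabilities below are polynomials in $p$. Evaluating one at $p=0$ amounts to setting all unassigned features to zero.

First, every $\Delta_F$ is a nonzero polynomial. For a non-probe, $\Delta_F(0)=1$ by branch (C). For a probe, use (5) with the empty assignment. In particular, every feature is relevant.

Next, take distinct features $F,F'$ and any set $S$ of other features. We claim that, for some assignment $\sigma$ to $S$, the polynomial matrix
$$M(a,b)=\Pr\nolimits_p(f=1\mid F=a,\ F'=b,\ \sigma)$$
depends on both $a$ and $b$. Up to symmetry, there are four cases.

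1. *Neither feature is a probe.* Take $\sigma=0$. At $p=0$ some switch is zero, so $M(a,b)=a\oplus b$.

2. *$F$ is a probe and $S\cup\{F'\}$ meets every switch.* Let $\sigma$ put a single $1$ in each switch not containing $F'$, and zeros elsewhere. Evaluate at $p=0$. If $F'$ lies in no switch, branch (A) gives $a\oplus b$ or its complement. Otherwise, $M(\cdot,0)$ is constant by (C), and $M(\cdot,1)$ is nonconstant by (A).

3. *$F$ is a probe, $F'$ is not, and $S\cup\{F'\}$ misses a switch.* For every $\sigma$, branch (C) at $p=0$ shows that $M$ depends on $b$. The nonzero polynomial $\Delta_F$ is a weighted sum, over $\sigma$ and $b$, of $M(1,b)-M(0,b)$. So some $\sigma$ also gives dependence on $a$.

4. *$F=y_i$, $F'=y_j$, and $S$ misses a switch.* Choose $\sigma$ compatible with the address $(i,j)$ and with weight three in every switch. Let it put exactly one $1$ in each block that meets $S$. Formula (5) expresses $M(1,b)-M(0,b)$ as a product. Its first factor is positive on $(0,1)$, since the missed switch can produce either value of $\kappa$. An untouched block contributes $P_i$. A touched block contributes a polynomial with value $\pm1$ at zero. So the product is a nonzero polynomial. The same $\sigma$ works for $y_j$.

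Now exclude the roots of the finitely many nonzero polynomials found above. The distribution factorizes over the stated network, so every d-separation is an independence. For the converse, it suffices to check d-connected pairs of single variables. These are $(F,f)$ given $S$, and $(F,F')$ given $S\cup\{f\}$.

The first pair is dependent because $\Delta_F(p)\ne0$ is an average of conditional gaps. Suppose the second pair were independent. Then both $M$ and the matrix with entries $1-M(a,b)$ would be singular. Subtracting their determinants shows that $M(a,b)=M(0,0)+a\beta+b\beta'$ for some $\beta,\beta'$. Hence $0=\det M=-\beta\beta'$, which contradicts dependence on both indices. ∎

**Proof of Theorem 3.4.** If $r>\sqrt{\ln k}$ and $C\ge3$, the budget permits no samples. The levels of the tests then give the conclusion for any model built below. So assume $r\le\sqrt{\ln k}$.

Let $m$ be the power of two in $(k/(2\ln k),\,k/\ln k]$, and put
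$$n=2\lceil\ln k\rceil,\qquad q=\lfloor m^{1/r}\rfloor,\qquad t=\Big\lfloor\frac{k-m-2\log_2m-4(s+3)}{n}\Big\rfloor.$$
For large $k$, we have $2\le q\le e^n$ and
$$(t-s)n=k-O(k/\sqrt{\ln k}),\qquad r\ln q\ge\ln k-O(\sqrt{\ln k}).$$
The second estimate gives $\sqrt{(\ln q)/r}\ge\sqrt{\ln k}/r-O(1)$.

Cut $[0,1]$ into $q$ equal intervals. For each of the $q^r\le m$ ordered $r$-tuples of intervals, take a polynomial from Lemma 3.1. Repeat polynomials as needed to obtain $P_1,\dots,P_m$, and build the DGN of Section 3.2. It is $k$-admissible by Lemma 3.3.

Condition on the screener's rates. Let $y_i$ be a probe assigned to a tuple of intervals containing them. By Lemmas 3.1 and 3.2, for all $j$ and all $|S|\le s$,
$$I_{p_j}(y_i;\Phi\mid S)\le I_*:=\exp\big(-2k\sqrt{\ln k}/r+O(k)\big).$$

Replace the column $y_i$ by an independent column with the same rates. This produces a null distribution for every test of $y_i$. With $N$ samples in total, the relative entropy of the true columns $(y_i,S,\Phi)$ from the modified ones is at most $NI_*$. There are at most $2^k$ sets $S$, so Pinsker's inequality gives
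$$\Pr(y_i\text{ is kept})\le\frac1{20}+2^k\sqrt{NI_*/2}.\tag{6}$$
For a sufficiently large $C$, this is at most $1/10$. ∎

**Proof of Lemma 4.1.** Suppose $Q_1,\dots,Q_{\Lambda^2}$ are distinct and satisfy the inequality. Write $d_i,a_i,h_i$ for their degrees, leading coefficients and heights. Put $\varepsilon=e^{-\Lambda}$ and
$$\nu=\frac1{\Lambda^2}\sum_i\frac1{h_i}\sum_{Q_i(\alpha)=0}\omega(\alpha,\varepsilon),\qquad\tau=\sum_j\omega(x_j,e^{-\ell_j}).$$
The mass of $\nu$ is $D=\Lambda^{-2}\sum_id_i/h_i\le3/2$. The measures $\nu_0=\nu-D\mu$ and $\tau_0=\tau-r\mu$ have mass zero. We show that they violate Cauchy–Schwarz.

*Energy of $\nu_0$.* Put $A=\Lambda^{-2}\sum_i(\ln a_i)/h_i$. For $i\ne i'$, the resultant of $Q_i$ and $Q_{i'}$ is a nonzero integer. Hence
$$-\sum_{Q_i(\alpha)=0}\ \sum_{Q_{i'}(\beta)=0}\ln|\alpha-\beta|\le d_{i'}\ln a_i+d_i\ln a_{i'}.$$
By (4), the terms with $i\ne i'$ contribute at most $2DA$ to $\langle\nu,\nu\rangle$. The terms with $i=i'$ contribute at most $\Lambda^{-4}\sum_id_i^2\Lambda/h_i^2\le9/(4\Lambda)$.

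Since $\varphi$ is 1-Lipschitz, $\int\varphi\,d\nu\le1-A+D\varepsilon$. By (1),
$$\langle\nu_0,\nu_0\rangle=\langle\nu,\nu\rangle+2D\!\int\!\varphi\,d\nu-D^2\le2D-D^2+\frac9{4\Lambda}+2D^2\varepsilon\le1+\frac4\Lambda .$$

*Energy of $\tau_0$.* We have $|x_j-x_{j'}|\ge|j-j'|/(2r)$. By (4),
$$\langle\tau,\tau\rangle\le\Lambda+2r\sum_{i=1}^r\ln(2r/i)\le\Lambda+2r^2\ln(2e).$$
Also $\int\varphi\,d\tau\le r\ln4$. Thus $\langle\tau_0,\tau_0\rangle\le\Lambda+6r^2$.

*Mutual energy.* By (1),
$$\langle\nu_0,\tau_0\rangle=\iint\ln\frac{(1+|z|)(1+|w|)}{|z-w|}\,d\nu(z)\,d\tau(w)-Dr.$$
The integrand is at least $\ln^+(1/|z-w|)$. On the circles around $\alpha$ and $x_j$, we have $|z-w|\le3\max\{|x_j-\alpha|,e^{-\ell_j}\}$. So the integrand is at least the corresponding summand of $u_{Q_i}(x_j,\ell_j)$, minus $\ln3$. The hypothesis now gives
$$\langle\nu_0,\tau_0\rangle\ge\sqrt\Lambda+11r-Dr(1+\ln3)>\sqrt\Lambda+7r.$$
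Cauchy–Schwarz bounds the square of the left side by $(1+4/\Lambda)(\Lambda+6r^2)\le\Lambda+34r^2$. This is a contradiction. ∎

**Proof of Lemma 4.2.** Take $C_1=2K+8$, where $K\ge12$ is a large constant.

*Simplifying a violation.* Suppose $Q$ violates the inequality, and write $h=h(Q)$ and $d=\deg Q$. Choose a violating vector $\ell^*$ with least sum $\Lambda^*$. Lowering a positive entry by one removes the violation. Hence, for every such entry,
$$Z_Q(x_j,\ell_j^*-1)\ge(\sqrt{\Lambda^*}-\sqrt{\Lambda^*-1})\,h\ge h/(2\sqrt{\Lambda^*}).$$

Obtain $\ell$ from $\ell^*$ by replacing every entry that is at most $r$ by zero. Let $\Lambda$ be its sum. A disc of radius $e^{-v}$ contains at most $1+4re^{-v}$ of the points $x_j$. Integrating over $0\le v\le r$ gives $\sum_ju_Q(x_j,r)\le5rd\le8rh$. Therefore
$$\sum_ju_Q(x_j,\ell_j)\ge(\sqrt\Lambda+2Kr)h.\tag{7}$$
The left side is at most $\frac32h\Lambda$, so $\Lambda\ge Kr$. It follows that $\Lambda^*\le\Lambda+r^2\le4\Lambda^2$, and hence
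$$Z_Q(x_j,\ell_j-1)\ge h/(4\Lambda)\quad\text{whenever }\ell_j>0.\tag{8}$$
The number of positive entries is at most $\min\{r,\Lambda/r\}\le b$, where $b=\min\{r,\sqrt\Lambda\}$.

*Counting candidate polynomials.* Fix such a vector $\ell$. Put $\eta=Kr/(\sqrt\Lambda+2Kr)$ and $\ell'=(1-\eta)\ell$. By concavity, (7) implies
$$\sum_ju_Q(x_j,\ell_j')\ge(\sqrt\Lambda+Kr)h.$$
Cut each $J_j$ into $\lceil e^{\ell_j'}\rceil$ equal pieces. This divides $\prod_jJ_j$ into at most $2^be^{(1-\eta)\Lambda}$ boxes. By (2) and (3), moving $x$ to the center of its box loses at most $rh$. Since $K\ge12$, Lemma 4.1 applies at the center. So at most $2^be^{(1-\eta)\Lambda}\Lambda^2$ polynomials satisfy (7) at one or more points of $\prod_jJ_j$.

*Union bound.* For a fixed $Q$, we have $\mathbb E\,Z_Q(x_j,\ell_j-1)\le4rd\,e^{1-\ell_j}$. By Markov's inequality, (2) and $r\le\Lambda$, the $j$-th condition in (8) has probability at most $66\Lambda^2e^{-\ell_j}$. These conditions are independent. Thus the probability that some $Q$ satisfies both (7) and (8) is at most
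$$\Lambda^2(132\Lambda^2)^be^{-\eta\Lambda}.$$
For each $\Lambda$, there are at most $(r\Lambda)^b\le\Lambda^{2b}$ vectors to consider. Moreover,
$$\eta\Lambda\ge\min\{Kr\sqrt\Lambda/2,\ \Lambda/4\}\ge b\sqrt\Lambda/4.$$
Since $b\ge1$, the total probability of a violation is at most
$$\sum_{\Lambda\ge K}\big(132\,\Lambda^6e^{-\sqrt\Lambda/4}\big)^{b}.$$
For a large absolute $K$, every base is below one and the sum is at most $1/8$. ∎

**Proof of Theorem 4.3.** Put $T=\sqrt{\ln m}$. Fix $B=B_i$, which has degree at most $n$. Let $\lambda(x)$ be the least integer $\lambda\ge0$ such that
$$Z_B(x,v)\le ne^{\lambda-v}\quad\text{for all }v\ge0.$$
Integrating over $v\ge\lambda(x)$ gives
$$u_B(x,\infty)\le u_B(x,\lambda(x))+n.\tag{9}$$

If $\lambda(x)>l$ for an integer $l\ge0$, then some interval centered at $x$ contains more than $ne^l/2$ real parts of roots per unit length. The Hardy–Littlewood maximal inequality bounds the measure of such points by $3n/(ne^l/2)=6e^{-l}$. Hence $\Pr(\lambda(x_j)>l)\le12re^{-l}$.

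Put $\theta=1-1/(2T)$. Summing this tail gives $\mathbb Ee^{\theta\lambda(x_j)}\le1+24erT\le67T^2$. By independence and Markov's inequality, with probability at least $1-1/(8m)$,
$$\sum_j\lambda(x_j)\le\frac{\ln(8m)+r\ln(67T^2)}{\theta}=T^2+O(rT).$$
With probability at least $3/4$, this holds for all $m$ polynomials, together with the conclusion of Lemma 4.2. In that event, $\sqrt{\sum_j\lambda(x_j)}\le T+O(r)$.

Factor $B$ as a nonzero integer times a power of $z$ times $\prod_{Q\in\mathcal Q}Q^{m_Q}$. By (1), $\sum_Qm_Qh(Q)\le h(B)\le n$. Roots at zero contribute nothing to $u_B(x_j,\cdot)$, since $x_j\ge1$. The leading coefficient of $B$ has magnitude at least one. Therefore (9) and Lemma 4.2 give
$$-\sum_j\ln|B(x_j)|\le\sum_ju_B(x_j,\infty)\le rn+\sum_Qm_Q\sum_ju_Q(x_j,\lambda(x_j))\le n\big(T+O(r)\big).$$
∎

**Proof of Theorem 4.4.** In a perfect map, no two features are adjacent, because they are independent. A feature that is not adjacent to $\Phi$ is therefore isolated, and hence irrelevant. So each relevant $F$ is marginally dependent on $\Phi$ at that rate, and some $\Delta_{F,c}$ is a nonzero polynomial.

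Let $k'\le k$ be the number of relevant features. Grouping inputs by weight gives
$$\Delta_{F,c}(p)=(1-p)^{k'-1}B_F\big(p/(1-p)\big),$$
where the $j$-th coefficient of $B_F$ is an integer of magnitude at most $\binom{k'-1}{j}$.

Apply Theorem 4.3 with $m=n=k$, padding the list with the polynomial $1$. All rates lie in $[1/2,2/3]$. So, with probability at least $3/4$, each relevant $F$ has a rate $p_j$ with
$$\big|\mathbb E_{p_j}(F-p_j)\mathbf 1[\Phi=c]\big|=p_j(1-p_j)\,|\Delta_{F,c}(p_j)|\ge\gamma.$$

By Hoeffding's inequality, each sample mean errs by at least $\gamma/2$ with probability at most $1/(60k)$. Under independence all the means are zero, so each feature's test has level at most $3r/(60k)\le1/20$. All relevant features are kept with probability at least $3/4-1/60>2/3$. Finally, the replacement of $r$ in the first step changes the exponent by $O(k)$. ∎

**Proof of Theorem 4.5.** *Upper bound.* Use the $k$ Chebyshev nodes
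$$p_j=\tfrac12\Big(1+\cos\frac{(2j-1)\pi}{2k}\Big),\qquad j=1,\dots,k.$$
As above, each relevant feature has a nonzero integer gap polynomial of degree less than $k$. Its norm on $[0,1]$ is at least $c_{\mathbb Z}^k$. These nodes have Lebesgue constant $O(\log k)$ and satisfy $p_j(1-p_j)\ge1/(4k^2)$. So at some node the covariance has magnitude at least $\gamma=c_{\mathbb Z}^k/O(k^2\log k)$. Steps 3 and 4 of Algorithm 1 then succeed with $c_{\mathbb Z}^{-2k}k^{O(1)}$ samples.

*Lower bound.* Fix $\rho\in(c_{\mathbb Z},1/2)$. For every large even $n$, there is a nonzero integer polynomial of degree at most $n-2$ and norm at most $\rho^n$. Multiply it by $p^2$ to obtain $P$, and put
$$B(z)=(1+z)^nP\big(z/(1+z)\big)=\sum_{j=2}^nb_jz^j.$$
The $b_j$ are integers, and $P=\sum_jb_jp^j(1-p)^{n-j}$. We check that $P$ is realizable.

The function $B(w^2)/(w+\mathrm i)^{2n}$ is bounded and holomorphic in the upper half-plane. Its modulus is at most $\rho^n$ on the real line, and hence throughout the half-plane. Every $z$ equals $w^2$ for some $w$ with $\operatorname{Im}w\ge0$, and $|w+\mathrm i|^2\le2(1+|w|^2)$. Thus $|B(z)|\le(2\rho)^n(1+|z|)^n$. Cauchy's estimate gives, for large $n$,
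$$|b_j|\le(2\rho)^n\inf_{v>0}\frac{(1+v)^n}{v^j}=(2\rho)^ne^{nH(j/n)}\le(2\rho)^n(n+1)\binom nj\le\binom nj.$$

Fix such an $n$. Build the model of Section 3.2 with $m=2$, $s=0$, $P_1=P_2=P$ and $t=\lfloor(k-16)/n\rfloor$. It is $k$-admissible by Lemma 3.3. Lemma 3.2 gives $I_p(y_1;\Phi)\le8\rho^{2nt}$ at every rate.

There is now one test per feature, so (6) holds without the factor $2^k$. Hence $N(k,r,0)\ge c(\rho)\,\rho^{-2k}$ for every $r$, with $c(\rho)>0$. Letting $\rho$ decrease to $c_{\mathbb Z}$ completes the proof. ∎
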